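# Reinforcement Learning from Human Feedback without a Reward Model or a Known Link Function

Claude

*Autonomous unpublished manuscript*

## Abstract

To maximize expected return from pairwise preferences in a stochastic environment, existing methods rely on a reward model, on a known link function such as the Bradley–Terry link, or on comparisons of large batches of trajectories. This paper shows that none of these is needed when the learner can sample trajectories whose returns leave no gaps. After one calibration, polylogarithmically many comparisons turn any trajectory into a bounded, nearly unbiased estimate of its return. The reward is arbitrary, and the unknown link needs slope bounds only near zero. As a consequence, *every* algorithm that learns from $N$ episodes of binary outcome rewards can be run from $\tilde O(N)$ comparisons, plus a start-up cost independent of $N$. For evenly spread returns in $[0,R]$, calibration to accuracy $\epsilon$ costs $\tilde O(R^2/\epsilon^2)$ comparisons. This is optimal up to logarithms even when the link is known. The method tolerates gaps of width $\epsilon/R$ up to logarithms, and no method tolerates more. For additive rewards with a random component, the gap condition can be dropped if evaluators may be shown edited trajectories.

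## 1 Introduction

*Reinforcement learning from human feedback* (RLHF) replaces numerical rewards with comparisons of trajectories (Christiano et al., 2017). In the standard model, an evaluator prefers $\tau$ to $\tau'$ with probability $\sigma(r(\tau)-r(\tau'))$, where $r$ is the return and $\sigma$ is a *link function*. The usual pipeline assumes that $r$ belongs to a given class and that $\sigma$ is known. Either assumption can fail.

**RLHF without a Reward Model.** Direct preference optimization (Rafailov et al., 2023) avoids an explicit reward model, but its derivation uses deterministic transitions. Zhang and Ying (2024) removed the reward model in general stochastic MDPs. Their algorithm ZPG estimates each preference probability from many labels and applies $\sigma^{-1}$. With $d$ parameters and horizon $H$, it reaches squared gradient norm $\zeta$ after $\tilde O(d^8H^3/\zeta^5)$ comparisons. It needs the exact link and guarantees only stationarity. Its constants also involve the Lipschitz constant of $\sigma^{-1}$, which is of order $e^H$ for Bradley–Terry.

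**Unknown Links.** In a deterministic environment, it suffices to rank trajectories. In a stochastic one, the learner must weigh gambles against each other, which requires the sizes of return differences. Wang, Liu and Jin (2023) showed that an unknown link can leave the optimal policy undetermined. Zhang and Ying (2025) work around this by comparing batches of $D$ trajectories through their average returns. Their stationarity bound retains an error term that vanishes as $D$ grows.

This leaves the following question.

> *With no reward model and no known link, when are comparisons of single trajectories as useful as rewards?*

### 1.1 Main Contributions

The answer depends on a one-dimensional property of the available trajectories: the gaps between their returns.

- **Numerical returns from comparisons (Theorem 1).** After calibration, any trajectory can be given a bounded score with bias at most $\epsilon$, using polylogarithmically many comparisons. The cost does not depend on the states, actions, dynamics or policy class.
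- **A black-box reduction (Theorem 2).** Every algorithm for binary outcome rewards transfers to this setting, with no robustness assumption. This gives global optimality guarantees and dimension-free stationarity guarantees.
- **Matching lower bounds (Theorem 3).** Gaps of width $\gamma$ force a loss of order $\gamma R$. Accuracy $\epsilon$ requires order $R^2/\epsilon^2$ comparisons, even under a known Bradley–Terry link.
- **Generic additive rewards (Theorem 4).** If trajectories can be edited and the per-step rewards are randomly perturbed, the gap condition is unnecessary down to accuracy $e^{-\Omega(H)}$.

### 1.2 Related Work

**Reductions from Preferences to Rewards.** The closest result is the preference-to-reward interface of Wang, Liu and Jin (2023). It assumes a known link with a global slope bound, a realizable reward class, and a robust base algorithm. In return, its query count is governed by the eluder dimension of the class and not by the number of episodes. Chayti, El Bakkali and Saadi (2026) estimate gaps without bias under known links. M. Chen et al. (2025) avoid exponential dependence on the reward range for Bradley–Terry bandits.

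**Learning with an Unknown Link.** Besides the batch method above, Kallus (2025) treats contextual bandits with a realizable policy class as a single-index model. That work obtains identification from Cauchy's functional equation and rates from margin conditions. The results here cover stochastic transitions and use no function class.

**Measurement.** Debreu (1958) showed that choice probabilities on a sufficiently rich set determine utility up to an affine map. The midpoint construction below follows his idea. Error bounds in terms of gaps are known for noiseless ordinal embedding (Arias-Castro, 2017; Ellenberg and Jain, 2019). We also use the up-and-down staircase of Dixon and Mood (1948), dithering (Schuchman, 1964), successive elimination (Even-Dar et al., 2006), and multilevel Monte Carlo (Heinrich, 2001; Giles, 2008). Theorem 4 is in the spirit of Lueker's (1998) theorem that random subset sums are exponentially dense.

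## 2 Preliminaries

**Episodic RL:** A policy $\pi$ generates a trajectory $\tau=(s_h,a_h)_{h=1}^H$ in an unknown environment. The return is an arbitrary unobserved function $r(\tau)\in[0,R]$, where $R\ge1$ is known. The value of $\pi$ is $V(\pi)=\mathbb E_\pi r(\tau)$.

**Human Feedback:** As in Zhang and Ying (2024), the learner may submit any ordered pair of collected trajectories, and may do so repeatedly. Each *comparison* returns an independent bit with mean
$$P(\tau,\tau')=\sigma(r(\tau)-r(\tau')).$$
The link $\sigma:\mathbb R\to[0,1]$ is unknown.

**Assumption 1.** *The link is nondecreasing and $\sigma(0)=1/2$. For a known $L\ge4$,*
$$(x-y)/L\le\sigma(x)-\sigma(y)\le L(x-y)\qquad(-1\le y\le x\le1).$$

The link may be asymmetric or nondifferentiable, and it may be flat outside $[-1,1]$. The standard Bradley–Terry and probit links satisfy the assumption with an absolute constant $L$, whatever the value of $R$.

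**Trajectory Source:** The learner can draw unlabeled trajectories from a distribution $\nu$, such as a behavior policy or a dataset. Section 4.1 requires its returns to have density at least a known $\rho$ on scales above $\gamma$.

**Notation:** The constants $c,C>0$ and those in $O(\cdot)$ depend only on $L$ and may change between uses. For accuracy $\epsilon$ and failure probability $\beta$, put
$$\Lambda=C\log\frac{R}{\rho\epsilon\beta}.$$
The notation $\tilde O$ hides powers of $\Lambda$. Set
$$p=\frac12+\frac1{100L},\quad w_0=\frac1{100L^2},\quad \lambda=\frac{w_0}{L},\quad \epsilon_1=c\epsilon,\quad \delta_*=\frac{c\epsilon_1}{R+\Lambda^2}.$$
The equation $\sigma(w)=p$ has a unique solution, and $w\in[w_0,1/100]$. This unknown number is the unit of measurement. To *estimate a probability to tolerance $\alpha$* means to average $O(\Lambda/\alpha^2)$ comparisons.

## 3 Algorithms for RLHF with an Unknown Link

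Within $[-1,1]$, equal preference probabilities mean equal return differences. The first algorithm uses this fact to build *rulers*, which are lists of trajectories with nearly equally spaced returns. The second reads a new trajectory against them.

### 3.1 RC: Ruler Calibration

The algorithm first finds anchor trajectories $q_0,\dots,q_K$ spaced about $w$ apart. It keeps a list $\mathcal L_j$ of source trajectories near each anchor. Write $\mathcal L_j(\delta)$ for the first $\lceil C\Lambda/\delta\rceil$ entries. There are five subroutines.

**Locate$(\tau)$.** Start with $(j,j')=(0,K+1)$. While $j'>j+1$, let $k=\lfloor(j+j')/2\rfloor$ and estimate $P(\tau,q_k)$ to tolerance $\lambda/20$. Set $j=k$ if the estimate is at least $1/2$, and $j'=k$ otherwise. Return the *cell* $j$.

**Search$(j,f,\delta)$.** Begin with all of $\mathcal L_j(\delta)$. For $\alpha=1,\frac12,\frac14,\dots$, estimate the score $f(y)$ of every survivor to tolerance $\alpha$. Discard those whose estimate exceeds the smallest by more than $2\alpha$. After the first round with $\alpha\le\delta$, return any survivor. Two scores are used repeatedly:

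| Operation | Score $f(y)$ | Target return |
|---|---|---|
| Step$(a)$ | $\lvert P(y,a)-p\rvert$ | $r(a)+w$ |
| Mid$(a,b)$ | $\lvert P(y,a)-P(b,y)\rvert$ | $(r(a)+r(b))/2$ |

**Mark$(i,u,\delta)$, for $u\in[0,24]$.** This seeks a trajectory with return $r(q_i)+uw$. All searches use $\mathcal L_i$ and are run with error at most $\delta/27$ (Lemma 3). Put $y^0=q_i$ and apply Step 24 times to obtain $y^1$. Expand $u/24=\sum_{k\ge1}b_k2^{-k}$ in binary. Starting from $y=y^0$, update $y\leftarrow\mathrm{Mid}(y,y^{b_k})$ for $k=\lceil\log_2(27/\delta)\rceil,\dots,1$. Return $y$.

**Gap$(k,\delta)$.** This estimates $\Delta_k=(r(q_{k+1})-r(q_k))/w$ by bisection on $[0,2]$. At the current midpoint $u$, estimate $P(\mathrm{Mark}(0,u,\delta),q_0)$ and $P(q_{k+1},q_k)$ to tolerance $\delta/(2L)$. Keep the lower half if the first estimate is larger, and the upper half otherwise. Return an endpoint once the length is at most $\delta$.

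**Multilevel sampling with bound $B$.** This applies to a routine with a random input $\xi$ and an accuracy parameter. Put
$$M=\lceil\log_2(2B/\epsilon_1)\rceil,\qquad \delta_m=w_02^{-m},\qquad n_m=\lceil18(M+1)^2\Lambda\,4^{M-m}\rceil.$$
At each level $m=0,\dots,M$, draw $n_m$ independent inputs. For each input, make a *fine* run at accuracy $\delta_m$ and a *coarse* run at accuracy $\delta_{m-1}$. At level zero there is no coarse run, and its value is taken to be zero. The *multilevel average* is the sum over levels of the average fine value minus the average coarse value.

Let $\eta=\lambda/\Lambda$, $T=\lceil\Lambda^2/\lambda^2\rceil$ and $i(j)=\min\{j,K-30\}$. A *ruler* for cell $j$ with phase $U\in[0,1)$ and accuracy $\delta$ consists of
$$y_u=\mathrm{Mark}(i(j),u,\delta),\qquad u\in\big(12+\eta(U+\mathbb Z)\big)\cap[0,24].$$

> **Algorithm 1: Ruler Calibration**
>
> 1. *Anchors.* Draw $C\Lambda/\rho$ source trajectories and take one as an anchor. For the top anchor $q$, estimate $P(y,q)$ to tolerance $\lambda/40$ for each drawn $y$. If an estimate is within $\lambda/20$ of $p$, add one such $y$ on top and repeat. Extend downward in the same way using $P(q,y)$.
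> 2. *Lists.* Draw $C\Lambda/(\rho\delta_*)$ fresh trajectories and locate each. Let $\mathcal L_j$ contain, in order of arrival, those whose cell is within 40 of $j$.
> 3. *Offsets.* Apply multilevel sampling with $B=3K$ to Gap$(\xi,\cdot)$, where $\xi$ is uniform on $\{0,\dots,K-1\}$. Let $\hat S_j$ be the multilevel average of $K\,\mathbf 1\{\xi<j\}\,\mathrm{Gap}(\xi,\cdot)$.
> 4. *Rulers.* In each cell, apply multilevel sampling with $B=26LT$ to the construction of a ruler with uniform phase $U$. Store all fine–coarse pairs of rulers.
> 5. *Scale.* Let $\mu(y)$ be the mean of the raw reading $Z(y)$ in Algorithm 2, estimated by repeated calls. Find $y_-=\mathrm{Search}(0,w_0\mu,\epsilon_1)$ and $y_+=\mathrm{Search}(K,-w_0\mu,\epsilon_1)$. Estimate $\mu(y_\pm)$ to tolerance $\epsilon_1$, obtaining $\hat\mu_\pm$.

### 3.2 SR: Staircase Reading

A *staircase* for $\tau$ on a ruler of cell $j$ starts at $u=12+\eta U$. At each step it obtains a bit $o$ from the pair $(\tau,y_u)$ and a bit $o'$ from the fixed pair $(q_j,q_{i(j)+12})$. It then sets
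$$u\leftarrow u+\eta(o-o').$$
It outputs $u$ after $T$ steps, or earlier if $u$ leaves $[0,24]$. The second bit keeps the walk near the middle of the ruler, even when $r(\tau)$ is $0$ or $R$.

Define $F_j(\tau)$ as follows. At each level, pick a stored pair of rulers uniformly at random and run a staircase on each. Subtract the coarse output from the fine output, and sum over levels.

> **Algorithm 2: Staircase Reading of $\tau$**
>
> 1. Set $j=\mathrm{Locate}(\tau)$.
> 2. Let $Z(\tau)$ be $\hat S_j$ plus the average of $n=\lceil C\Lambda^2\rceil$ independent copies of $F_j(\tau)-F_j(q_j)$.
> 3. Return $\hat r(\tau)=R\,\dfrac{Z(\tau)-\hat\mu_-}{\hat\mu_+-\hat\mu_-}$, clipped to $[-\frac12,R+\frac12]$.

## 4 Theoretical Analysis: Query Complexity

### 4.1 Assumptions

For an interval $J$ of positive length, write $\nu(J)=\nu\{\tau:r(\tau)\in J\}$ and $\bar\nu(J)=\nu(J)/|J|$.

**Assumption 2.** *For all intervals $J,J'\subset[0,R]$ of length at least $\gamma$:*

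*(i) $\bar\nu(J)\ge\rho$;*

*(ii) $\bar\nu(J)\le L\,\bar\nu(J')$ whenever $J\cup J'$ has diameter at most 1.*

The assumption concerns only returns. The source need not cover the states or actions of any policy. Because the source spans $[0,R]$, the assumption also fixes the scale of $r$, which an unknown link leaves free. A return density within constant factors of uniform gives $\gamma=0$ and $\rho\asymp1/R$. Condition (ii) affects only the calibration cost, which remains polynomial without it (Appendix A).

### 4.2 Accuracy and Query Complexity

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $\epsilon,\beta\in(0,1/4]$, and suppose $\gamma\le c\epsilon/(R+\Lambda^2)$. Then RC draws $\tilde O(R/(\rho\epsilon))$ source trajectories and makes*
$$\tilde O\Big(\frac{R^2}{\epsilon^2}+\frac{R}{\rho\epsilon}\Big)$$
*comparisons. With probability at least $1-\beta$ over the calibration, the following holds for all trajectories $\tau$ simultaneously. SR makes $O(\Lambda^5)$ comparisons and returns $\hat r(\tau)\in[-\frac12,R+\frac12]$ with*
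$$|\mathbb E\hat r(\tau)-r(\tau)|\le\epsilon,\qquad \mathbb P\big(|\hat r(\tau)-r(\tau)|>\tfrac12\big)\le\beta.$$

Let $\bar r=\frac14+\frac r{2R}$. This reward has the same optimal policies as $r$.

**Theorem 2.** *Let $\mathcal A$ be any algorithm that runs $N$ episodes and receives a Bernoulli$(\bar r(\tau))$ reward after each. Suppose it achieves some goal with probability at least $1-\beta_0$. Assume the hypotheses of Theorem 1 with $\epsilon=\min\{\frac14,\frac R{2\sqrt N}\}$. Run RC, and then give $\mathcal A$ a Bernoulli$\big(\frac14+\frac{\hat r(\tau)}{2R}\big)$ reward after each episode. This procedure achieves the same goal with probability at least $1-\beta-\sqrt{2\beta_0}$. It uses $N$ episodes, $\tilde O((\sqrt N+R)/\rho)$ source trajectories, and*
$$\tilde O(N+\rho^{-2})\quad\text{comparisons.}$$

**Corollary 1.** *Let Assumptions 1 and 2 hold with $\gamma=0$ and $\rho\ge c/R$, and let $\zeta\le1$. The following bound both trajectories and comparisons, with high probability.*

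*(a) Selecting a $\zeta$-optimal policy from a finite class $\Pi$ costs $\tilde O(|\Pi|R^2/\zeta^2)$.*

*(b) Suppose $V(\pi_\theta)$ is $S$-smooth, $\nabla V(\pi_\theta)=\mathbb E[r(\tau)\nabla\log\pi_\theta(\tau)]$, and $\mathbb E\|\nabla\log\pi_\theta(\tau)\|^2\le G^2$, where $S,G\ge1$. Reaching $\mathbb E\|\nabla V\|^2\le\zeta$ costs $\tilde O(SG^2R^3/\zeta^2)$, in any dimension.*

*(c) Suppose the MDP has a fixed initial state and $\bar r$ is additive. Suppose function classes of size at most $\mathcal N$ satisfy the realizability and completeness assumptions of F. Chen et al. (2025) for $\bar r$ with zero approximation error, and the coverability coefficient is $C_{\rm cov}$. Finding a globally $\zeta$-optimal policy costs $\tilde O(C_{\rm cov}H^3R^2\log\mathcal N/\zeta^2)$.*

**Theorem 3.** *For every $R\ge1$ there are two-action problems with known dynamics, satisfying Assumptions 1 and 2 with $L=12$ and $\rho=1/(3R)$, for which the following hold.*

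*(a) For each $\gamma\in(0,1]$, there are two instances on one of which any given algorithm has expected suboptimality at least $\gamma R/1000$, even with unlimited comparisons.*

*(b) For $\gamma=0$ and each $\epsilon\le1/8$, there are two instances with the known Bradley–Terry link in which the action values differ by $2\epsilon$. Choosing the better action with probability $3/4$ in both requires at least $R^2/(160\epsilon^2)$ comparisons.*

The last theorem needs no source. It allows any sequence of $H$ state–action pairs to be shown to an evaluator.

**Theorem 4.** *Let $r(\tau)=\sum_hr_h(s_h,a_h)$ with $r_h\in[0,1]$. Fix two sequences $\tau^0,\tau^1$. Suppose the reward is random, and the differences $g_h=r_h(\tau^1_h)-r_h(\tau^0_h)$ are independent with densities at most $L$. If $H\ge C$, then with probability at least $1-e^{-cH}$ the reward has the following property.*

*For every link satisfying Assumption 1 and all $\epsilon,\beta\in[e^{-cH},1/4]$, a calibration with $\tilde O(H^2/\epsilon^2)$ comparisons succeeds with probability at least $1-\beta$. After success, $O(\log^5\frac H{\epsilon\beta})$ comparisons give any $\tau$ a score with*
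$$|\hat r(\tau)|\le CH,\qquad|\mathbb E\hat r(\tau)-r(\tau)/w-b|\le\epsilon,$$
*where $b$ does not depend on $\tau$.*

For example, the hypothesis holds when $\tau^0,\tau^1$ differ at every step and the entries of the reward table are drawn independently from densities bounded by $L$. The dynamics are arbitrary.

### 4.3 Technical Challenges and Proof Novelties

**Small Bias from Few Comparisons:** Estimating a preference probability to accuracy $\epsilon$ costs order $\epsilon^{-2}$ comparisons for each trajectory. The staircase never forms such an estimate. Its displacement from equilibrium is a Markov chain whose kernel does not depend on $r(\tau)$. The chain forgets its starting point geometrically fast, except for its position modulo $\eta$. The random phase makes that position uniform. The unknown link therefore contributes only an additive constant, which cancels in $F_j(\tau)-F_j(q_j)$.

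**Calibration at the Optimal Rate:** Averaging over the phase needs order $\epsilon^{-2}$ rulers, and one accurate ruler costs order $\epsilon^{-2}$ comparisons. Using only accurate rulers would turn $N$ into $N^2$ in Theorem 2. Multilevel sampling uses many rough rulers and few accurate ones. The expensive corrections are stored during calibration, so every later reading is cheap and bounded.

## 5 Conclusion

When returns leave no gaps, comparisons under an unknown link can replace outcome rewards at polylogarithmic overhead, in any environment and with no reward class. The calibration cost and the tolerated gap width are both optimal up to logarithms.

**Limitations and Future Directions.** Theorems 1 and 2 need a source that spans the range of returns, and Theorem 4 needs edited trajectories. All results assume one link shared by all pairs, including pairs with different initial states. The constants and logarithmic powers are large, and no experiments are reported. A natural next step is to build the rulers only from the learner's own trajectories as its policy improves.

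## Appendix A. Proof Backbone: Finding Trajectories with Prescribed Returns

By Hoeffding's inequality, each estimate misses its tolerance with probability at most $2e^{-\Lambda}$. We analyze an idealized calibration in which every such estimate is replaced by the true mean. This preserves independence between calls. The idealized run makes $\mathrm{poly}(R,1/\rho,1/\epsilon,\Lambda)$ estimates, and the proofs use a similar number of other events of probability $O(e^{-\Lambda})$. The constant in $\Lambda$ is chosen last, so that all these events together have probability at most $\beta$. "With high probability" refers to this union bound. The real run is aborted if it exceeds the stated budget.

Assumption 1 gives, for $|d|\le1/2$ and every $v$,
$$\frac{\min\{|v|,1/2\}}L\le|\sigma(d+v)-\sigma(d)|\le L|v|.\tag{1}$$
For $|v|>1/2$, the lower bound follows from monotonicity and the upper bound from $L|v|\ge1$.

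**Lemma 1 (Anchors).** *With high probability, consecutive anchors differ in return by between $0.9w$ and $1.1w$, and $r(q_0)<w$ and $r(q_K)>R-w$. Hence $80\le K=O(R)$. Whenever the estimates in Locate meet their tolerance, its output satisfies $|r(\tau)-r(q_j)|\le2w$.*

*Proof.* An accepted $y$ has $|P(y,q)-p|\le3\lambda/40$. By (1), $|r(y)-r(q)-w|\le w/10$. Conversely, any $y$ whose return is within $\lambda/(40L)$ of $r(q)+w$ passes the test. By Assumption 2(i), with high probability the drawn returns come this close to every point of $[0,R]$. The upward extension therefore stops only when $r(q)+w>R$. The same argument applies downward.

In Locate, (1) shows that setting $j=k$ implies $r(\tau)\ge r(q_k)-w/20$, and setting $j'=k$ implies $r(\tau)\le r(q_k)+w/20$. Together with the bounds on $q_0$ and $q_K$, this proves the last claim. ∎

**Lemma 2 (Lists).** *With high probability, for all $j$ and $\delta\in[\delta_*,w_0]$, the prefix $\mathcal L_j(\delta)$ exists and has the following properties.*

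*(a) Its returns lie within $46w$ of $r(q_j)$.*

*(b) Every $t\in[0,R]$ with $|t-r(q_j)|\le32w$ is within $\delta$ of one of its returns.*

*(c) Every interval of length $\alpha\ge\delta$ contains $O(\Lambda\alpha/\delta)$ of its returns.*

*Proof.* Condition on the anchors. Let $I\subset I'$ be the parts of $[0,R]$ within $32w$ and $46w$ of $r(q_j)$. Then $|I|\ge32w$ and $|I'|\le1$. By Lemma 1, every draw with return in $I$ enters $\mathcal L_j$, and every entry has return in $I'$. This gives (a). A draw enters with probability at least $32w\rho$, so a Chernoff bound shows that the list is long enough.

Viewed as part of an infinite sequence of draws, the entries are i.i.d. Let $\nu_j$ be the law of their returns. For $|J|\ge\gamma$, Assumption 2(ii) gives
$$\nu_j(J)\ge\frac{\nu(J)}{\nu(I')}\ge\frac{|J|}L\quad(J\subset I),\qquad \nu_j(J)\le\frac{\nu(J)}{\nu(I)}\le\frac{L|J|}{32w}\quad(J\subset I').$$
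The hypothesis of Theorem 1 ensures $\gamma\le\delta_*/4$. Partition each of $I$ and $I'$ into intervals of length between $\delta/2$ and $\delta$. Chernoff bounds show that each piece of $I$ is occupied and each piece of $I'$ holds $O(\Lambda)$ entries. Take a union bound over dyadic $\delta\ge\delta_*/2$. The prefixes are nested, so the other values of $\delta$ follow after adjusting constants. ∎

From now on, condition on the anchors and lists. Put $\kappa=2L^2$.

**Lemma 3 (Search).** *Let $t$ be as in Lemma 2(b). Suppose that for some $f_*$ and all $y\in\mathcal L_j(\delta)$,*
$$|r(y)-t|/\kappa-\delta\le f(y)-f_*\le\kappa|r(y)-t|+\delta.\tag{2}$$
*Suppose that estimating $f(y)$ to tolerance $\alpha$ costs $\tilde O(A/\alpha^2)$ comparisons. Then Search returns $y$ with $|r(y)-t|\le\kappa(\kappa+6)\delta$, using $\tilde O(A/\delta^2)$ comparisons.*

*Proof.* By Lemma 2(b), $\min f\le f_*+(\kappa+1)\delta$. A minimizer is never discarded. Every survivor of round $\alpha$ therefore has $f(y)\le\min f+4\alpha$, and so
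$$|r(y)-t|\le\kappa\big((\kappa+2)\delta+4\alpha\big).$$
This proves the accuracy claim. By Lemma 2(c), $O(\Lambda\alpha/\delta)$ entries take part in round $\alpha$. That round costs $\tilde O(A/(\alpha\delta))$. Summing over $\alpha>\delta/2$ gives the cost. ∎

Step and Mid satisfy (2) with $f_*=0$ and $A=1$. To see this, let $v=r(y)-t$, so $|v|\le78w<1$. The score of Step is $|\sigma(w+v)-\sigma(w)|$. With $d=(r(b)-r(a))/2$, the score of Mid is
$$|\sigma(d+v)-\sigma(d-v)|=|\sigma(d+v)-\sigma(d)|+|\sigma(d)-\sigma(d-v)|.$$
When $|d|\le1/2$, (1) places both scores between $|v|/(2L)$ and $2L|v|$.

**Lemma 4 (Marks and Gaps).** *Let $i\le K-30$ and $C\delta_*\le\delta\le w_0$. Mark and Gap each use $\tilde O(\delta^{-2})$ comparisons, and*
$$|r(\mathrm{Mark}(i,u,\delta))-r(q_i)-uw|\le\delta,\qquad|\mathrm{Gap}(k,\delta)-\Delta_k|\le3\delta/w.$$

*Proof.* Put $\delta'=\delta/27$. The Step targets lie between $r(q_i)$ and $r(q_i)+25w\le r(q_K)$. Lemma 3 applies and gives $|r(y^1)-r(y^0)-24w|\le24\delta'$.

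Each Mid halves the previous error and adds at most $\delta'$. By induction, $r(y)$ stays within $2\delta'$ of its value under exact midpoints. All Mid targets thus lie within $26w$ of $r(q_i)$. They also lie in $[0,R]$, since they are averages of two returns.

With $k_0$ digits, exact midpoints would end at
$$r(y^0)+(r(y^1)-r(y^0))\sum_{k\le k_0}b_k2^{-k}.$$
Truncating the expansion costs at most $24w2^{-k_0}\le\delta'$. The total error is at most $(24+2+1)\delta'=\delta$.

In Gap, if $|u-\Delta_k|>2\delta/w$, the two probabilities differ by more than $\delta/L$ in the correct direction. So $\Delta_k$ always stays within $2\delta/w$ of the current interval, whose final length is at most $\delta$. Both routines make $\tilde O(1)$ searches. ∎

**Lemma 5 (Multilevel Average).** *Let $|\phi(x,\xi)|\le B$. Suppose a run on input $\xi$ at accuracy $\delta_m$ defines a function $\phi_m$ with $|\phi_m(x)-\phi(x,\xi)|\le B2^{-m}$. For each $x$, with probability at least $1-2(M+1)e^{-\Lambda}$, the multilevel average satisfies*
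$$|\hat\phi(x)-\mathbb E_\xi\phi(x,\xi)|\le\epsilon_1.$$
*If such a run costs $\tilde O(4^m)$, the total cost is $\tilde O(B^2/\epsilon_1^2)$.*

*Proof.* The expectations telescope to $\mathbb E\phi_M(x)$, so the bias is at most $B2^{-M}\le\epsilon_1/2$. The differences at level $m$ are independent and bounded by $3B2^{-m}$. Except with probability $2e^{-\Lambda}$, their average deviates from its mean by at most
$$3B2^{-m}\sqrt{2\Lambda/n_m}\le B2^{-M}/(M+1).$$
Summing over levels proves the error bound. The cost is $\sum_mn_m\tilde O(4^m)=\tilde O(4^M)$. ∎

Both uses of Lemma 5 have $B=O(R+\Lambda^2)$. All searches therefore have accuracy parameter at least $\delta_*$, provided the constant in $\delta_*$ is small enough.

**Remark on Assumption 2(ii).** Without this condition, define $\mathcal L_j(\delta)$ to be the entries among the first $C\Lambda/(\rho\delta)$ source draws. Parts (a) and (b) of Lemma 2 still hold. Part (c) is used only for the cost of Search, which becomes $\tilde O(A/(\rho\delta^3))$. All accuracy statements are unchanged.

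## Appendix B. Proof of Theorem 1

Fix a cell $j$ and let $i=i(j)$. Call a ruler *exact* if $r(y_u)=r(q_i)+uw$ for all $u$. The law of a staircase depends only on returns, so it is defined even if no exact ruler exists. Let $\phi(x,U)$ be the expected output on the exact ruler with phase $U$ when $r(\tau)=x$. The following lemma is proved in Section B.1.

**Lemma 6 (Staircase).** *There is a number $c_j$ such that, whenever $|x-r(q_j)|\le2w$,*
$$|\mathbb E_U\phi(x,U)-x/w-c_j|\le6e^{-\Lambda}.$$
*On a ruler of accuracy $\delta\le w_0$, the expected output is within $26LT\delta$ of $\phi(x,U)$ and is $26LT$-Lipschitz in such $x$.*

Write $\ell(x)=(x-r(q_0))/w$.

**Offsets.** The function $K\mathbf 1\{\xi<j\}\Delta_\xi$ has mean $\ell(r(q_j))$. By Lemma 4, the hypotheses of Lemma 5 hold with $B=3K$. With high probability, $|\hat S_j-\ell(r(q_j))|\le\epsilon_1$ for all $j$.

**Rulers.** Let $\phi_m(x)$ be the expected output on a ruler built at accuracy $\delta_m$. By Lemmas 4 and 6, the hypotheses of Lemma 5 hold with $B=26LT$. Given the stored rulers, $\mathbb EF_j(\tau)$ is exactly the multilevel average $\hat\phi(r(\tau))$.

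The function $\hat\phi(x)-x/w$ is $O(\Lambda^3)$-Lipschitz. Apply Lemma 5 on a grid of spacing $c\epsilon_1/\Lambda^3$. With high probability, for all $j$ and all $\tau$ with $|r(\tau)-r(q_j)|\le2w$,
$$|\mathbb EF_j(\tau)-r(\tau)/w-c_j|\le3\epsilon_1.\tag{3}$$

**Raw Reading.** Condition on these events. Locate meets all its tolerances except with probability $O(\Lambda e^{-\Lambda})$. Given such an outcome, apply (3) to $\tau$ and to $q_j$. The constant $c_j$ cancels, so the conditional mean of $Z(\tau)$ is within $7\epsilon_1$ of $\ell(r(\tau))$.

The random part of $Z$ is a sum of $2n(M+1)$ independent terms, each bounded by $26/n$. Since $M=O(\Lambda)$ and $n\ge C\Lambda^2$, it deviates from its mean by more than 1 with probability at most $2e^{-\Lambda}$. Also, $|Z|=O(R+\Lambda)$ always. Hence, for every $\tau$,
$$|\mu(\tau)-\ell(r(\tau))|\le8\epsilon_1,\qquad\mathbb P\big(|Z(\tau)-\ell(r(\tau))|>2\big)=O(\Lambda e^{-\Lambda}).\tag{4}$$

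**Scale.** We have $w_0/w\in[L^{-2},1]$. By (4), the scores $w_0\mu$ and $-w_0\mu$ satisfy (2) with $\delta=\epsilon_1$ and targets $0$ and $R$, respectively. Lemma 3 applies with $A=\tilde O(R^2)$ and gives
$$\hat\mu_-=\ell(0)+O(\epsilon_1),\qquad\hat\mu_+=\ell(R)+O(\epsilon_1).$$
The affine map in step 3 of SR therefore has slope at most $2w$. It sends $\ell(x)$ to $x+O(\epsilon_1)$ for every $x\in[0,R]$.

By (4), the unclipped output has bias $O(\epsilon_1)$. It is within $4w+O(\epsilon_1)\le1/2$ of $r(\tau)$, except with probability $O(\Lambda e^{-\Lambda})\le\beta$. Clipping acts only on this exceptional event and changes the mean by at most $\epsilon_1$. The total bias is at most $\epsilon$ when the constant in $\epsilon_1$ is small enough.

**Cost.** The five steps of RC use, in order,
$$\tilde O(R/\rho),\quad\tilde O(R/(\rho\epsilon)),\quad\tilde O(R^2/\epsilon^2),\quad\tilde O(R/\epsilon^2),\quad\tilde O(R^2/\epsilon^2)$$
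comparisons. Only the first two steps draw trajectories. A reading costs $O(\Lambda^2+n(M+1)T)=O(\Lambda^5)$. ∎

### B.1 Proof of Lemma 6

Put $d=r(q_j)-r(q_{i+12})$ and $u^*=(x-r(q_i)-d)/w$. Since $0\le j-i\le30$, Lemma 1 gives $|d|\le20w$ and $u^*\in[8.8,15.2]$. On an exact ruler,
$$x-r(y_u)=d-w(u-u^*),$$
which has absolute value at most $36w<1/2$.

**Perturbation.** Changing $x$ or the marks by at most $\delta$ changes the bias of each bit by at most $L\delta$. Two coupled staircases therefore disagree with probability at most $LT\delta$. Their outputs lie in $[-1,25]$, which proves the second assertion.

**Confinement.** Extend the exact ruler to the whole lattice and never stop the walk early. The displacement $D_t=u_t-u^*$ then satisfies
$$D_{t+1}=D_t+\eta(o_t-o_t'),\qquad o_t\sim\mathrm{Ber}(\sigma(d-wD_t)),\quad o'_t\sim\mathrm{Ber}(\sigma(d)).$$
This kernel does not depend on $x$, and $|D_0|\le4$.

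Consider any chain with this kernel started in $[-4,4]$. By (1), its drift is at most $-\eta\lambda$ whenever $D_t>4$. To exceed 7, it must gain at least 2 during some $k$ consecutive steps that all start above 4. For a fixed starting time and fixed $k$, the Azuma–Hoeffding inequality bounds the probability of this event by
$$\exp\Big(-\frac{(2+k\eta\lambda)^2}{2k\eta^2}\Big)\le e^{-4\lambda/\eta}=e^{-4\Lambda}.$$
The same argument applies below $-7$. So the chain leaves $[-7,7]$ by time $T$ with probability at most $p_0=2T^2e^{-4\Lambda}$. Since $[u^*-7,u^*+7]\subset[0,24]$, early stopping changes the expected output by at most $\eta Tp_0$.

**Forgetting.** Start a second chain at $\tilde D_0=D_0\bmod\eta\in[0,\eta)$. Because $U$ is uniform, $\tilde D_0$ is uniform for every $x$. Thus $\mathbb E\tilde D_T$ does not depend on $x$.

Couple the chains by sharing $o'_t$ and generating both copies of $o_t$ from one uniform variable. The distance $W_t=|D_t-\tilde D_t|$ is a multiple of $\eta$, and $W_0\le5$. Since $\sigma$ is monotone, each step either preserves $W_t$ or decreases it by $\eta$. While both chains are in $[-7,7]$, a decrease has probability at least $\lambda W_t$.

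Let $E_t$ be the event that both chains stay in $[-7,7]$ through time $t$. Then
$$\mathbb E[W_{t+1}\mathbf 1_{E_{t+1}}]\le(1-\eta\lambda)\,\mathbb E[W_t\mathbf 1_{E_t}].$$
Since $\eta\lambda T\ge\Lambda$, this gives $\mathbb EW_T\le5e^{-\Lambda}+10p_0$. Consequently,
$$|\mathbb E_U\phi(x,U)-u^*-\mathbb E\tilde D_T|\le5e^{-\Lambda}+(10+\eta T)p_0\le6e^{-\Lambda}.$$
Take $c_j=\mathbb E\tilde D_T-(r(q_i)+d)/w$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Condition on a successful calibration. Given the past and the current trajectory, the simulated reward is a bit whose mean is within $\epsilon/(2R)\le1/(4\sqrt N)$ of $\bar r(\tau)\in[1/4,3/4]$. Its $\chi^2$ divergence from the ideal reward is at most $1/(3N)$.

The actions and transitions have the same conditional laws in both interactions. Under the ideal law, the likelihood ratio of the whole transcript therefore has second moment at most $(1+\frac1{3N})^N\le2$. By Cauchy–Schwarz, a failure event of ideal probability $\beta_0$ has simulated probability at most $\sqrt{2\beta_0}$. The costs follow from Theorem 1, using $R/\epsilon=O(\sqrt N+R)$ and $\rho\le1/R$. ∎

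**Corollary 1.** For (a), take $\epsilon=\zeta/4$ and average $\tilde O(R^2/\zeta^2)$ readings of fresh trajectories from each policy. By Hoeffding's inequality, every value is estimated within $\zeta/2$.

For (b), use the update $\theta_{t+1}=\theta_t+\alpha\,\hat r(\tau_t)\nabla\log\pi_{\theta_t}(\tau_t)$. The gradient estimate has bias at most $\epsilon G$ and second moment at most $3R^2G^2$. Smoothness and telescoping give
$$\frac1N\sum_{t<N}\mathbb E\|\nabla V(\pi_{\theta_t})\|^2\le\frac{2R}{\alpha N}+\epsilon^2G^2+3\alpha SR^2G^2.$$
Take $\epsilon=\sqrt\zeta/(4G)$, $\alpha=\zeta/(9SR^2G^2)$ and $N=\lceil54SR^3G^2/\zeta^2\rceil$, and output a uniformly random iterate.

For (c), Theorem 1 of F. Chen et al. (2025) gives an algorithm that, under the stated hypotheses, finds a $\zeta'$-optimal policy with probability $1-\beta_0$. It uses $\tilde O(C_{\rm cov}H^3\log(\mathcal N/\beta_0)/\zeta'^2)$ episodes with outcome rewards in $[0,1]$. Apply Theorem 2 with $\zeta'=\zeta/(2R)$. ∎

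## Appendix D. Proof of Theorem 3

In both parts, the return depends only on a final outcome, and the source is uniform over outcomes. One action is safe and the other is a gamble.

**(a)** Let $n=\lceil4R/\gamma\rceil$, $m=\lceil12/\gamma\rceil$ and $a=1/(4m)$. The outcomes are $k\in\{-n,\dots,n\}$. For $\theta\in\{a,2a\}$, define
$$r_\theta(k)=b_\theta\big(n+k+\theta\max\{k,0\}\big),\qquad b_\theta=\frac R{n(2+\theta)}\in\Big[\frac\gamma{12},\frac\gamma8\Big].$$
The returns run from $0$ to $R$ in steps between $\gamma/12$ and $\gamma/6$. An interval $J\subset[0,R]$ with $|J|\ge\gamma$ contains between $5|J|/\gamma$ and $13|J|/\gamma$ of them. Thus $\frac5{11R}\le\bar\nu(J)\le\frac{13}{8R}$, and Assumption 2 holds.

Let $\psi$ be the odd, piecewise linear function that interpolates $\psi(i)=i$ and $\psi(i+\frac14)=i+\frac12$ for all integers $i\ge0$. Its slopes are $2$ and $2/3$. Put $Q(v)=\frac12+\frac14\max\{-1,\min\{v/m,1\}\}$, and define the links
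$$\sigma_{2a}(x)=Q(x/b_{2a}),\qquad\sigma_a(x)=Q(\psi(x/b_a)).$$
Since $mb_\theta\in[1,2]$, both links have slopes in $[1/12,1/2]$ on $[-1,1]$. So Assumption 1 holds.

For $k>k'$, we have $r_\theta(k)-r_\theta(k')=b_\theta(i+\theta j)$, where $i=k-k'$ and $j\in[0,i]$ do not depend on $\theta$. If $i<m$, then $aj<1/4$, so $\psi(i+aj)=i+2aj$. If $i\ge m$, both preference probabilities equal $3/4$. Reversed pairs follow by oddness. Every comparison therefore has the same law in the two instances.

The safe action yields outcome $0$, whose return is $R/(2+\theta)$. The gamble yields $n$ or $-n$, with probabilities chosen so that its value lies midway between $R/(2+a)$ and $R/(2+2a)$. The two instances have opposite optimal actions, each with margin
$$\frac{Ra}{2(2+a)(2+2a)}\ge\frac{Ra}9\ge\frac{\gamma R}{468}.$$
The algorithm's output has the same law in both instances. In one of them, it takes the worse action with probability at least $1/2$.

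**(b)** The outcomes are $y\in[0,R]$. Let $a=4\epsilon/R\le1/2$ and
$$r_\pm(y)=y\pm a\min\{y,R-y\}.$$
The return density lies in $[\frac2{3R},\frac2R]$. The safe action yields $y=R/2$, with return $R/2\pm2\epsilon$. The gamble yields $0$ or $R$ with equal probability.

Consider two outcomes at distance $d$. Their return differences in the two instances have the same sign, have magnitude at least $d/2$, and differ by at most $2ad$. The logistic link satisfies $\sigma'(x)\le e^{-|x|}$. So one comparison contributes KL divergence at most
$$\tfrac12(2ad)^2e^{-d/2}\le5a^2.$$
By the chain rule, $n$ adaptive comparisons contribute at most $80n\epsilon^2/R^2$. Success probability $3/4$ in both instances requires total variation at least $1/2$. By Pinsker's inequality, the divergence must then be at least $1/2$. ∎

## Appendix E. Proof of Theorem 4

A *hybrid* takes each step from either $\tau^0$ or $\tau^1$. Let $\nu$ be uniform over hybrids, and let $x_0=(r(\tau^0)+r(\tau^1))/2$. The next lemma is proved in Section E.1.

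**Lemma 7.** *For $H\ge C$, with probability at least $1-e^{-cH}$, both conditions of Assumption 2 hold for subintervals of $I=[x_0-4L^2,x_0+4L^2]$, with $\rho=c/\sqrt H$ and $\gamma=e^{-cH}$.*

**Finding the Center.** A hybrid $y$ and its complement $\bar y$ differ in return by $2(r(y)-x_0)$. Draw $C\Lambda\sqrt H$ hybrids and estimate each $P(y,\bar y)$ to tolerance $1/(16L)$. Let $z$ be the hybrid whose estimate is closest to $1/2$. With high probability, some drawn return is within $1/(16L^2)$ of $x_0$. Then $|P(z,\bar z)-1/2|\le1/(4L)$, and (1) gives $|r(z)-x_0|\le1/8$.

**Local Calibration.** Run step 1 of RC from $z$, stopping after $k=\lceil2/w_0\rceil$ anchors in each direction. Thus $K=2k=O(1)$ and $z=q_k$. The anchors extend at least $1.8$ and at most $3L^2$ on each side of $r(z)$, so they stay in $I$.

Call a cell *inner* if $|j-k|\le0.6k$. When Locate meets its tolerances, it assigns every trajectory with return within 1 of $r(z)$ to an inner cell. Inner cells are more than 40 cells from either end. Their lists therefore contain nothing from cells $0$ and $K$, the only cells in which the bound of Lemma 1 on Locate can now fail. So Lemmas 2–6 hold for inner cells with the same proofs.

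Run steps 2–4 with $\epsilon_1=c\epsilon/H$ and $\delta_*=c\epsilon_1/\Lambda^2$. Build rulers only for inner cells, and base the marks in Gap at $q_k$ instead of $q_0$. This costs $\tilde O(H^2/\epsilon^2)$ comparisons. The requirement $\gamma\le\delta_*/4$ holds when the constant $c$ in the theorem is small enough.

The proof of (4) now applies to every $y$ with $|r(y)-r(z)|\le1$. For such $y$, we have $2\le\ell(r(y))\le2.2k$. Clipping $Z(y)$ to $[0,3k]$ thus gives a bounded variable $Z'(y)$ whose mean is within $9\epsilon_1$ of $\ell(r(y))$.

**Reading.** Given $\tau$, let $z^{(h)}$ be $z$ with its $h$-th step replaced by that of $\tau$. By additivity,
$$|r(z^{(h)})-r(z)|\le1,\qquad\sum_hr(z^{(h)})=r(\tau)+(H-1)r(z).$$
Choose $h$ uniformly and output $\hat r(\tau)=HZ'(z^{(h)})$. Its mean is within $9H\epsilon_1\le\epsilon$ of $r(\tau)/w+b$, where $b=((H-1)r(z)-Hr(q_0))/w$. ∎

### E.1 Proof of Lemma 7

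Given the reward, $X=r(y)-x_0$ with $y\sim\nu$ has variance $v^2=\frac14\sum_hg_h^2$ and characteristic function $\varphi(t)=\prod_h\cos(g_ht/2)$. Each $|g_h|$ exceeds $1/(4L)$ with probability at least $1/2$. By Hoeffding's inequality, $cH\le v^2\le H/4$ except with probability $e^{-H/8}$.

**Low Frequencies.** For $|u|\le1/2$, we have $e^{-u^2/2-u^4}\le\cos u\le e^{-u^2/2}$. Hence
$$\int_{-1}^1|\varphi(t)-e^{-v^2t^2/2}|\,dt\le\int_{\mathbb R} v^2t^4e^{-v^2t^2/2}\,dt=O(v^{-3}).$$

**High Frequencies.** Let $|t|\ge1$ and $\alpha=1/(20L)$. The set of $g\in[-1,1]$ for which $gt/2$ is within $\alpha$ of $\pi\mathbb Z$ has measure at most $(|t|/\pi+2)\cdot4\alpha/|t|\le10\alpha$. It therefore has probability at most $1/2$, and
$$\mathbb E|\cos(g_ht/2)|\le(1+\cos\alpha)/2=:e^{-c_0}.$$
By independence, $\mathbb E|\varphi(t)|\le e^{-c_0H}$. Put $\gamma=e^{-c_0H/4}$. The integral
$$\int_{|t|\ge1}|\varphi(t)|\,e^{-\gamma^4t^2/2}\,dt$$
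has expectation at most $3\gamma^2$. By Markov's inequality, it is at most $\gamma$ except with probability $3\gamma$.

**Inversion.** Let $Y$ be an independent standard normal variable. By Fourier inversion, the density of $X+\gamma^2Y$ differs uniformly from the centered normal density of variance $v^2+\gamma^4$ by $O(v^{-3}+\gamma)=o(1/v)$. On $[-5L^2,5L^2]$, it therefore equals $(1+o(1))f_0$, where $f_0=1/(\sqrt{2\pi}\,v)$.

Now let $J\subset I$ with $|J|\ge\gamma$. Compare $J$ with the intervals obtained by shrinking and enlarging it by $\gamma/4$ at each end. The resulting error in probability is at most
$$\mathbb P(\gamma^2|Y|>\gamma/4)\le2e^{-1/(32\gamma^2)}=o(\gamma f_0).$$
Thus $(\frac12-o(1))f_0\le\bar\nu(J)\le(\frac32+o(1))f_0$, uniformly in $J$. For large $H$, this gives condition (i) with $\rho=c/\sqrt H$, and condition (ii) with ratio at most $4\le L$. ∎
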